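# Counting Deductibles in Optimal Reinsurance with a Profitability Constraint and Nonlinear Premiums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Weng (2012) minimized the value-at-risk of an insurer's net cost over increasing convex treaties, subject to a floor on expected profit. Under the expectation premium principle they found that one deductible suffices. We allow any distortion risk measure, and any premium principle whose loading preserves the convex order and does not fall when a constant is added to the ceded loss. The loss has finite mean and finite risk, and its distribution function is continuous and strictly increasing on the positive half-line. We show that the number of deductibles needed, in the worst case over losses, premiums and profit targets, is exactly a crossing number $N(g)$ of the distortion function $g$ with concave functions. The same number counts the layers needed when convexity of the treaty is relaxed to the no-sabotage condition. For value-at-risk, conditional value-at-risk and range value-at-risk, $N(g)=1$. When $N(g)\le1$ and the loading is also sublinear, continuous and positive on stop-loss treaties, we give the optimal convex treaty explicitly. If the premium only preserves the convex order, a quota share plus one change-loss treaty suffices for these three risk measures, and an example with value-at-risk shows that both parts can be needed.

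**Keywords:** value-at-risk (VaR); distortion risk measure; optimal reinsurance; convex order; profitability constraint; change-loss reinsurance

## Introduction

Reinsurance lowers the risk that an insurer has to carry, but the reinsurer's loading is paid out of the insurer's expected profit. A model of treaty design should account for both effects. It should also say how far its recommendation depends on the pricing rule, which the insurer does not choose and may know only roughly.

Cai et al. (2008) minimized the value-at-risk (VaR) of the insurer's total cost over increasing convex ceded loss functions. Tan and Weng (2012) added a profitability constraint and solved the resulting problem: some change-loss treaty $c(x-d)_+$ is always optimal. Their result assumes the expectation premium principle, convex treaties and VaR. They asked what happens when any of these three assumptions is changed, and they singled out nonlinear premiums as a difficult case.

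Related research has followed three main lines.

The first keeps the convex class. Cheung (2010) treated Wang's premium by a geometric argument, and Chi and Tan (2011) compared the convex class with larger ones under the expectation principle. Huang and Yin (2018) allowed distortion risk measures, distortion premiums and several constraints, working out the case in which the ratio of the two distortions is concave.

The second uses the no-sabotage class, in which the ceded and retained losses are both increasing, with a distortion risk measure and a distortion premium. The optimal layers can then be read from the sign of a difference of distortions. See Cui et al. (2013), Assa (2015), Zhuang et al. (2016) and Cheung and Lo (2017). In both of these lines the premium is linear in the treaty.

The third allows every premium that preserves the stop-loss order or the convex order, and constructs a dominating treaty for criteria based on VaR or conditional VaR (CVaR). See Chi (2012), Chi and Tan (2013) and Chi and Weng (2013). More recently, Zhang and Jiang (2026) studied distortion risk measures together with convex premium principles.[^1]

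This paper changes all three assumptions while keeping the profitability constraint. For a general risk measure one deductible is not enough, so we ask how many are needed. We attach to each distortion function $g$ a number $N(g)$, which counts how often $g$ can cross a concave function. Under the assumptions on the loss stated in the next section, we prove the following.

1. Suppose that the loading preserves the convex order and does not fall under upward shifts. Then every convex treaty is dominated by one with at most $N(g)$ deductibles, and every no-sabotage treaty by one with at most $N(g)$ layers. The premium need not be linear, convex or differentiable. A second bound holds without the shift condition (Theorem 1).
2. For no $g$ can $N(g)$ be replaced by a smaller number, even if only coherent premiums are allowed (Theorem 2).
3. If $N(g)\le1$ and the loading is also sublinear, continuous and positive on stop-loss treaties, the optimal convex treaty is given by a table of four cases (Theorem 3). The solution of Tan and Weng is a special case.

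To our knowledge, the exact count is new for both classes of treaties, and Theorem 3 is new for nonlinear premiums. For VaR and CVaR in the no-sabotage class, Theorem 1 returns layer treaties of the kind found in the third line of work, and we claim no novelty for those forms.

The proof uses several known ideas. These are the marginal indemnity formulation of Assa (2015) and Zhuang et al. (2016), the representation of concave distortions as mixtures of CVaRs (Kusuoka, 2001), and linearization at an optimum, as in Acciaio et al. (2025). Curved functions also serve as multipliers for a convex-order constraint in Dworczak and Martini (2019).

The next section sets up the model, and the one after it reformulates the model and defines the crossing numbers. We then present the solutions, with remarks and two examples, and conclude. Appendix A contains the main proofs and Appendix B the supporting lemmas.

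[^1]: We know that paper only through a citation of it, and so cannot compare it with ours in detail.

## Optimal reinsurance model

Let $X\ge0$ be the insurer's loss, with survival function $S$ and $0<E[X]<\infty$. As in Tan and Weng (2012), the distribution function of $X$ is continuous and strictly increasing on $(0,\infty)$, and an atom at $0$ is allowed.

A distortion function is a nondecreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure is
$$\rho_g(Y)=\int_0^\infty g(\Pr\{Y>y\})\,dy,\qquad Y\ge0,$$
extended by $\rho_g(Y+c)=\rho_g(Y)+c$. We assume throughout that $g(0+)=0$ and $\rho_g(X)<\infty$. Three cases will recur:

- $g(s)=1_{\{s>\alpha\}}$ gives $\mathrm{VaR}_\alpha(Y)=\inf\{y:\Pr\{Y>y\}\le\alpha\}$, for $0<\alpha<1$;
- $g(s)=\min\{s/\alpha,1\}$ gives CVaR, for $0<\alpha<1$;
- $g(s)=\min\{(s-\alpha)_+/(\beta-\alpha),1\}$ gives range VaR, for $0<\alpha<\beta<1$.

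We consider two classes of ceded loss functions on $[0,\infty)$:
$$\mathcal I=\{f: f(0)=0,\ 0\le f(y)-f(x)\le y-x\ \text{ for } x\le y\},\qquad \mathcal F=\{f\in\mathcal I: f\text{ is convex}\}.$$
Here $\mathcal I$ is the no-sabotage class and $\mathcal F$ is the class of Tan and Weng. The letter $\mathcal C$ stands for either. Both carry the topology of pointwise convergence.

A premium principle $\Pi$ assigns a value in $[0,\infty]$ to each nonnegative integrable $Y$, with $\Pi(0)=0$. Its loading is $L(Y)=\Pi(Y)-E[Y]$, and we write $L(f)$ for $L(f(X))$. Recall that $Y\le_{cx}Z$ means $E[\varphi(Y)]\le E[\varphi(Z)]$ for all convex $\varphi$. We use two conditions.

**(P1)** $L(Y)\le L(Z)$ whenever $Y\le_{cx}Z$.

**(P2)** $L(Y)\le L(Y+c)$ for every constant $c\ge0$.

Both hold for the expectation, variance, standard deviation and exponential principles, and for Wang's principle $\rho_h$ with $h$ concave. The quadratic mean principle $\Pi(Y)=(E[Y^2])^{1/2}$ satisfies (P1) but not (P2).

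Let $\pi$ be the premium that the insurer collects and $P$ its target for expected profit. The total cost and the net cost are
$$T_f=X-f(X)+\Pi(f(X)),\qquad NC_f=T_f-\pi .$$
The model is
$$\min_{f\in\mathcal C}\ \rho_g(NC_f)\quad\text{subject to}\quad E[-NC_f]\ge P. \tag{1}$$
We put $K=\pi-P-E[X]$ and assume $K\ge0$, so that buying no reinsurance is feasible.

## Optimal reinsurance model reformulation

We begin with two lemmas. The first is the marginal indemnity formula of Assa (2015) and Zhuang et al. (2016).

**Lemma 1.** *If $f\in\mathcal I$ and $\varphi:[0,1]\to[0,\infty)$ is nondecreasing with $\varphi(0)=0$, then*
$$\int_0^\infty\varphi(\Pr\{f(X)>y\})\,dy=\int_0^\infty f'(x)\,\varphi(S(x))\,dx .$$

*Proof.* Substitute $y=f(x)$, and note that $\Pr\{f(X)>f(x)\}=S(x)$ wherever $f'(x)>0$. ∎

Define the *risk relief* of a treaty by
$$R(f)=\rho_g(f(X))-E[f(X)]=\int_0^\infty f'(x)\,[g(S(x))-S(x)]\,dx .$$
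Applying Lemma 1 to $x-f(x)$ gives $\rho_g(T_f)=\rho_g(X)-R(f)+L(f)$. Also $E[-NC_f]=\pi-E[X]-L(f)$. Hence (1) is equivalent to
$$\max_{f\in\mathcal C}\ R(f)-L(f)\quad\text{subject to}\quad L(f)\le K. \tag{2}$$

To compare loadings, define for integrable $Y$ the continuous concave function
$$D_Y(s)=\int_0^s\mathrm{VaR}_u(Y)\,du-sE[Y],\qquad 0\le s\le1 .$$
It vanishes at $0$ and $1$. It is a standard fact that $Y-E[Y]\le_{cx}Z-E[Z]$ if and only if $D_Y\le D_Z$ (Shaked and Shanthikumar, 2007, Section 3.A). Write $D_f$ for $D_{f(X)}$. Lemma 1, with $\varphi(u)=\min\{s,u\}$ and $\varphi(u)=u$, gives
$$D_f(s)=\int_0^\infty f'(x)\,\Gamma(s,S(x))\,dx,\qquad \Gamma(s,u)=\min\{s,u\}-su. \tag{3}$$
The kernel $\Gamma$ is concave in $u$, vanishes at $u=1$, and satisfies $0\le\Gamma(s,u)\le u$.

**Lemma 2.** *Let $f_0,f_1\in\mathcal I$ with $D_{f_1}\le D_{f_0}$. Then $c=E[f_0(X)]-E[f_1(X)]\ge0$. Moreover, $L(f_1)\le L(f_0)$ if (P1) holds and $c=0$, or if both (P1) and (P2) hold.*

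*Proof.* We have $f_1(X)+c\le_{cx}f_0(X)$. Testing with $\varphi(y)=(-y)_+$ shows that $f_1(X)+c\ge0$ almost surely. The essential infimum of $f_1(X)$ is $0$, so $c\ge0$. By (P1), $L(f_1(X)+c)\le L(f_0(X))$, and (P2) removes $c$ if it is positive. ∎

We now introduce the quantities that determine the form of the solution.

**Definition.** A concave function $h:[0,1]\to\mathbb R$ with $h(0)=0$ *crosses $g$ $k$ times* if there are points $0<t_1<s_1<\dots<t_k<s_k<1$ such that
$$g(t_i)>h(t_i)\quad\text{and}\quad g(s_i)<h(s_i),\qquad i=1,\dots,k .$$
Let $M(g)\in\{0,1,\dots,\infty\}$ be the supremum of $k$ over all such $h$. Let $N(g)$ be the supremum over those with $h(1)\ge1$.

Only finitely many values of $h$ matter, so $h$ may always be taken continuous and piecewise linear. The following rules, proved in Appendix A, evaluate these numbers in the usual cases.

**Proposition 1.**

*(a) If $g$ is convex on each of the open intervals into which $k$ points divide $(0,1)$, then $N(g)\le M(g)\le k$.*

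*(b) $N(g)\ge1$ if and only if $g(t)>t$ for some $t\in(0,1)$.*

*(c) If $g$ is concave, then $N(g)$ and $M(g)$ both equal the number of points of $(0,1)$ in the support of the measure $-g''$.*

*(d) For $\rho_g=w\mathrm{VaR}_{\alpha_1}+(1-w)\mathrm{VaR}_{\alpha_2}$, with $0<\alpha_1<\alpha_2<1$ and $0<w<1$, we have $N(g)=1$ if $w\le\alpha_1$ and $N(g)=2$ if $w>\alpha_1$.*

In particular, $N(g)=M(g)=1$ for VaR, CVaR and range VaR. Both numbers are at most $k$ for a mixture of $k$ such measures.

Finally, with the convention $(x-\infty)_+=0$, define
$$\mathcal F_k=\Big\{\sum_{i=1}^kc_i(x-d_i)_+:\ c_i\ge0,\ \sum_{i=1}^k c_i\le1,\ 0\le d_1\le\dots\le d_k\le\infty\Big\},$$
$$\mathcal I_k=\Big\{\sum_{i=1}^k\big[(x-a_i)_+-(x-b_i)_+\big]:\ 0\le a_1\le b_1\le\dots\le a_k\le b_k\le\infty\Big\}.$$
These are the treaties with at most $k$ deductibles and at most $k$ layers, respectively, and $\mathcal F_0=\mathcal I_0=\{0\}$. Let $\mathcal F_k^+$ consist of the members of $\mathcal F_{k+1}$ that can be written with $d_1=0$; thus a quota share is added. Let $\mathcal I_k^+$ consist of the members of $\mathcal I_{k+1}$ that can be written with $a_1=0$.

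## Optimal solutions and examples

Say that $f_1$ *dominates* $f_0$ if
$$R(f_1)\ge R(f_0),\qquad L(f_1)\le L(f_0),\qquad \Pi(f_1(X))\le\Pi(f_0(X)).$$
A dominating treaty has no greater risk, no smaller expected profit and no greater premium.

**Theorem 1.** *Let $\mathcal C$ be $\mathcal F$ or $\mathcal I$, and let $f_0\in\mathcal C$.*

*(a) If $N=N(g)<\infty$, some $f_1\in\mathcal C_N$ dominates $f_0$ under every premium principle satisfying (P1) and (P2).*

*(b) If $M=M(g)<\infty$, some $f_1\in\mathcal C_M^+$ dominates $f_0$ under every premium principle satisfying (P1).*

*If in addition $L$ is lower semicontinuous on $\mathcal C$, then for every $K\ge0$ model (1) has a solution in $\mathcal C_N$ in case (a), and in $\mathcal C_M^+$ in case (b).*

The bound in (a) is exact for every risk measure.

**Theorem 2.** *Let $g$ be a distortion function with $g(0+)=0$, let $k$ be an integer with $1\le k\le N(g)$, and let $\mathcal C$ be $\mathcal F$ or $\mathcal I$. There exist a loss $X$ satisfying our assumptions, a premium principle $\Pi$ and a value $K>0$ such that model (1) has a solution, but has none in $\mathcal C_{k-1}$.*

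*The principle $\Pi$ is law-invariant and coherent, satisfies (P1) and (P2), and has a loading that is continuous on $\mathcal C$. For $\mathcal C=\mathcal F$ the solution is unique and has exactly $k$ deductibles.*

The two theorems identify the risk measures for which the conclusion of Tan and Weng holds throughout this class of premiums.

**Corollary 1.** *Take $\mathcal C=\mathcal F$. The following statements are equivalent.*

*(i) Model (1) has a solution of the form $c(x-d)_+$ for every $X$ satisfying our assumptions, every $K\ge0$, and every premium principle that satisfies (P1) and (P2) and has a lower semicontinuous loading on $\mathcal F$.*

*(ii) $N(g)\le1$.*

We next determine $c$ and $d$. For $d\in[0,\infty]$, let $r(d)$ and $\ell(d)$ be the relief and the loading of the stop-loss treaty with deductible $d$:
$$r(d)=\int_d^\infty[g(S(x))-S(x)]\,dx,\qquad \ell(d)=L\big((X-d)_+\big).$$

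**Theorem 3.** *Let $\mathcal C=\mathcal F$, $N(g)\le1$ and $K>0$, and let $\Pi$ satisfy (P1) and (P2). Suppose that $L$ is finite, continuous and convex on $\mathcal F$, that $L(cf)=cL(f)$ for $0\le c\le1$, and that $\ell(d)>0$ for $d<\infty$.*

*Let $d_u$ be the largest maximizer of $r-\ell$ on $[0,\infty]$. Then the treaty $f^*$ in Table 1 solves model (1).*

**Table 1** Optimal convex treaties under the assumptions of Theorem 3

| Case | Conditions | $f^*(x)$ | $\rho_g(T_{f^*})$ |
|---|---|---|---|
| (i) | $d_u=\infty$ | $0$ | $\rho_g(X)$ |
| (ii) | $d_u<\infty$ and $\ell(d_u)\le K$ | $(x-d_u)_+$ | $\rho_g(X)-r(d_u)+\ell(d_u)$ |
| (iii) | $\ell(d_u)>K$, and some maximizer $d_o$ of $r/\ell$ on $[0,\infty)$ has $\ell(d_o)\ge K$ | $\dfrac{K}{\ell(d_o)}(x-d_o)_+$ | $\rho_g(X)-K\dfrac{r(d_o)}{\ell(d_o)}+K$ |
| (iv) | $\ell(d_u)>K$, and no such $d_o$ exists | $(x-d_K)_+$ | $\rho_g(X)-r(d_K)+K$ |

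In case (iv), $d_K$ maximizes $r$ over $\{d:\ell(d)=K\}$. This set is a single point when $\ell$ is strictly decreasing.

**Remark 1.** Take VaR and $\Pi(Y)=(1+\theta)E[Y]$ with $\theta>0$. Write $\psi(d)=E[(X-d)_+]$. Then $r(d)=(\mathrm{VaR}_\alpha(X)-d)_+-\psi(d)$ and $\ell=\theta\psi$, and Table 1 returns the solution of Tan and Weng (2012), whose constant $B$ equals $K/\theta$.

Theorem 3 also covers the standard deviation principle when $E[X^2]<\infty$. It covers Wang's principle $\rho_h$ when $h$ is concave, $h$ is not the identity, and $\rho_h(X)<\infty$. The variance and exponential principles are not homogeneous, but for them Theorem 1(a) still reduces the problem to the two parameters $c$ and $d$.

**Remark 2.** In Theorem 1, the treaty $f_1$ does not depend on the premium principle. An insurer can therefore restrict attention to $\mathcal C_N$ knowing only that the reinsurer's prices satisfy (P1) and (P2). Since $f_1$ costs no more than $f_0$, the reduction also remains valid if a premium budget is added to (1).

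**Remark 3.** The count is not simply the number of confidence levels in the risk measure. By Proposition 1(d), a mixture of two VaRs can require a second deductible if and only if the more extreme level has weight $w>\alpha_1$. By Proposition 1(c) and Theorem 2, no finite number of deductibles always suffices for a strictly concave $g$.

The first example below illustrates Table 1. The second shows that (P2) cannot be dropped from Theorem 1(a).

**Example 1.** Let $X$ be exponential with mean $m=1000$, let $\pi=1150$, and use $\mathrm{VaR}_{0.01}$. These are the data of Example 1 in Tan and Weng (2012). Replace their premium $1.2E[Y]$ by $E[Y]+0.2\sqrt{\mathrm{Var}(Y)}$. Both principles charge $1200$ for full cover, and $K=150-P$.

Put $\delta=\mathrm{VaR}_{0.01}(X)=4605.2$ and $u=e^{-d/m}$. For $d\le\delta$,
$$r(d)=\delta-d-mu,\qquad \ell(d)=0.2\,m\sqrt{2u-u^2},$$
while $r(d)<0$ for $d\ge\delta$. On $(0,\delta)$ we have
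$$(r-\ell)'=-(1-u)\Big(1-0.2\sqrt{u/(2-u)}\Big)<0 .$$
Since $r(0)>\ell(0)$, it follows that $d_u=0$ and $\ell(d_u)=200$. On the same interval $(r/\ell)'$ has the sign of $\delta-d-2m$. Hence $d_o=\delta-2m=2605.2$ and $\ell(d_o)=75.45$. Table 2 gives the results.

**Table 2** Optimal treaties $c(x-d)_+$ and minimal VaR of total cost: exponential risk

| $P$ | Case | $(c,d)$ | VaR, standard deviation principle | VaR, expectation principle (Tan and Weng) |
|---|---|---|---|---|
| 145 | (iii) | (0.07, 2605.2) | 4482.5 | 3715.5 |
| 140 | (iii) | (0.13, 2605.2) | 4359.9 | 3055.7 |
| 100 | (iii) | (0.66, 2605.2) | 3378.8 | 1686.3 |
| 50 | (iv) | (1.00, 2010.1) | 2244.1 | 1293.1 |
| 0 | (iv) | (1.00, 1083.0) | 1571.6 | 1187.7 |

The form of the optimal treaty survives the change of premium, but the trade-off between risk and profit does not. At $P=100$ the minimal VaR doubles.

**Example 2.** Let $X$ be exponential with mean $1$. Use $\mathrm{VaR}_\alpha$ with $\alpha=e^{-5}$, the premium $\Pi(Y)=(E[Y^2])^{1/2}$, and $K=0.281$. With $v=e^{-d/2}$, we have for $0\le d\le5$
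$$10\,\ell(d)-r(d)=10\sqrt2\,v-9v^2+d-5 .$$
The derivative in $d$ is $9v^2-5\sqrt2\,v+1$. So the minimum is attained either at $d=0$ or where $v=(5\sqrt2-\sqrt{14})/18$. The two values are about $0.142$ and $0.683$, both positive. For $d>5$ we have $r(d)<0$. Thus $r\le10\,\ell$ everywhere, and every feasible change-loss treaty satisfies
$$R-L\le9K=2.529 .$$

Now take $f(x)=\tfrac12x+\tfrac12(x-3)_+$. Then
$$R(f)=\tfrac12(6-e^{-3})\approx2.9751,\qquad L(f)=\tfrac12\Big(\sqrt{2+12e^{-3}}-1-e^{-3}\Big)\approx0.28094 .$$
This treaty is feasible, and $R(f)-L(f)>2.69$. Hence no quota-share, stop-loss or change-loss treaty is optimal. The loading is continuous on $\mathcal F$, so Theorem 1(b) gives an optimal treaty of the form $c_1x+c_2(x-d)_+$, and both terms must be present.

## Conclusion

We have extended the model of Tan and Weng (2012) to nonlinear premiums, to all distortion risk measures and to no-sabotage treaties. For premiums satisfying (P1) and (P2), the worst-case number of deductibles or layers is exactly the crossing number $N(g)$. The change-loss form is therefore universal in this class precisely when $N(g)\le1$. In that case Table 1 gives the optimal convex treaty for the sublinear loadings of Theorem 3.

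Two questions remain. For premiums satisfying only (P1), Example 2 shows that Theorem 1(b) is sharp for VaR in the convex class, but we have not shown that it is sharp for every $g$. Also, our method relies on Lemma 1 for both the ceded and the retained loss, so it does not cover non-monotone treaties such as the truncated stop-loss.

## Appendix A

### Derivation of the optimal reinsurance solutions

For a continuous function $h$ on $[0,1]$ with $|h(u)|\le Cu$ for some constant $C$, put
$$\Lambda_h(f)=\int_0^\infty f'(x)\,[g(S(x))-h(S(x))]\,dx .$$
Our plan for Theorem 1 is to maximize the relief subject to $D_f\le D_{f_0}$, a constraint that does not involve the premium. We enforce the constraint by a penalty. Each penalized optimum maximizes $\Lambda_h$ for some strictly concave $h$, and Lemma B.3 bounds the complexity of such maximizers. The bound then passes to the limit. For Theorem 2 we reverse the argument, starting from a concave $h$ with many crossings.

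#### Proof of Theorem 1

Put $\omega=0$ in case (a) and $\omega=1$ in case (b). Write
$$e(f)=E[f(X)]=\int_0^\infty f'(x)S(x)\,dx,\qquad V(f)=\int_0^\infty f'(x)S(x)(1-S(x))\,dx .$$
For $n\ge1$ define
$$J_n(f)=-R(f)+\frac1nV(f)+n\,Q(f),$$
where
$$Q(f)=\int_0^1\big(D_f(s)-D_{f_0}(s)\big)_+^2\,ds+\omega\big(e(f)-e(f_0)\big)^2 .$$
By Lemma B.1 and the bound $0\le D_f\le E[X]$, the functionals $R$, $V$ and $Q$ are continuous on the compact convex set $\mathcal C$. Let $f^{(n)}$ minimize $J_n$ over $\mathcal C$.

*Step 1: the form of $f^{(n)}$.* Set
$$\lambda_n(s)=2n\big(D_{f^{(n)}}(s)-D_{f_0}(s)\big)_+,\qquad m_n=2n\omega\big(e(f^{(n)})-e(f_0)\big).$$
For any $f\in\mathcal C$, the right derivative of $t\mapsto J_n((1-t)f^{(n)}+tf)$ at $0$ is nonnegative. The maps $R$, $V$, $e$ and $f\mapsto D_f(s)$ are linear. Therefore $f^{(n)}$ maximizes
$$R(f)-\frac1nV(f)-\int_0^1\lambda_n(s)D_f(s)\,ds-m_ne(f)$$
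over $\mathcal C$. By (3) and Fubini's theorem, this expression equals $\Lambda_{h_n}(f)$, where
$$h_n(u)=(1+m_n)u+\frac{u(1-u)}n+\int_0^1\lambda_n(s)\Gamma(s,u)\,ds .$$
The function $h_n$ is continuous and strictly concave, and $|h_n(u)|\le C_nu$ for some constant $C_n$. In case (a) we have $m_n=0$, so $h_n(1)=1$. Lemma B.3 now gives $f^{(n)}\in\mathcal C_N$ in case (a), and $f^{(n)}\in\mathcal C_M^+$ in case (b).

*Step 2: the limit.* Since $J_n(f^{(n)})\le J_n(f_0)$, $Q(f_0)=0$ and $V\ge0$,
$$0\le n\,Q(f^{(n)})\le R(f^{(n)})-R(f_0)+\frac1nV(f_0). \tag{A.1}$$
The right-hand side is bounded in $n$. By Lemma B.1, a subsequence of $f^{(n)}$ converges to some $f_1$, which lies in $\mathcal C_N$ or $\mathcal C_M^+$ respectively. From (A.1) we obtain $R(f_1)\ge R(f_0)$ and $Q(f_1)=0$.

Thus $D_{f_1}\le D_{f_0}$ almost everywhere, and hence everywhere by continuity. In case (b) we also have $e(f_1)=e(f_0)$. Lemma 2 yields $L(f_1)\le L(f_0)$ and $e(f_1)\le e(f_0)$, so $f_1$ dominates $f_0$. The construction made no use of $\Pi$.

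*Step 3: existence.* If $L$ is lower semicontinuous, the feasible set of (2) is compact and contains $0$, and $R-L$ is upper semicontinuous on it. So (2) has a solution. Any treaty in $\mathcal C$ that dominates this solution is also a solution. ∎

#### Proof of Theorem 2

*Step 1: a concave distortion.* Take a concave function that vanishes at $0$, is at least $1$ at $1$, and crosses $g$ at points $t_1<s_1<\dots<t_k<s_k$. Its value at $t_k$ is below $1$, so by concavity it is below $1$ on $[0,t_k]$. Cap it at $1$ and interpolate linearly at $0,t_1,s_1,\dots,s_{k-1},t_k,1$. This gives a concave distortion function $h_0$ with
$$g(t_i)>h_0(t_i)\quad(i\le k),\qquad g(s_i)<h_0(s_i)\quad(i<k).$$
From now on put $s_0=0$ and redefine $s_k=1$.

The function $g$ is nondecreasing and $h_0$ is continuous. So for small $\zeta,\kappa>0$ the intervals
$$I_i=[t_i,t_i+\zeta]\quad(i\le k),\qquad H_i=[s_i-\zeta,s_i]\quad(i<k)$$
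are disjoint subsets of $(0,1)$, with $g-h_0\ge\kappa$ on each $I_i$ and $g-h_0\le-\kappa$ on each $H_i$.

We can write $h_0(u)=u+\int\Gamma(s,u)\,\lambda_0(ds)$, where $\lambda_0$ places the drops in the slope of $h_0$ at its kinks. Define
$$\lambda(ds)=\lambda_0(ds)+\varepsilon s(1-s)\,ds,\qquad h(u)=u+\int\Gamma(s,u)\,\lambda(ds),\qquad \sigma=g-h .$$
Choose $\varepsilon>0$ so small that $\sigma>0$ on each $I_i$ and $\sigma<0$ on each $H_i$. By (3),
$$R(f)=\Lambda_h(f)+\int D_f\,d\lambda \tag{A.2}$$
for any loss satisfying our assumptions.

*Step 2: the loss.* Since $g(0+)=0$, there are points $1=u_0>u_1>\cdots$ tending to $0$ with $g(u_j)+u_j\le2^{-j}$ for $j\ge1$. Spread the same positive mass uniformly over each interval $(u_{j+1},u_j]$. If that mass is small enough, the resulting density $q_0>0$ satisfies
$$\int_0^1q_0\,ds=\infty,\qquad \int_0^1(g(s)+s)\,q_0(s)\,ds<\infty,\qquad \int_0^1|\sigma|\,q_0\,ds\le\tfrac14 .$$
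Let
$$q=q_0+\sum_{i\le k}a_i1_{I_i}+\sum_{i<k}b_i1_{H_i},\qquad \Psi(t)=\int_0^t\sigma q\,ds,$$
where $b_i>0$ is defined by $b_i\int_{H_i}\sigma\,ds=-1$. We choose $a_1,\dots,a_k\ge0$ in turn so that
$$\max_{[s_{i-1},s_i]}\Psi=1\quad(1\le i\le k),\qquad \Psi(s_i)\le\tfrac14\quad(0\le i<k). \tag{A.3}$$

To see that this is possible, suppose $\Psi(s_{i-1})\le\frac14$, which is true for $i=1$. The maximum of $\Psi$ on $[s_{i-1},s_i]$ is at most $\frac12$ when $a_i=0$. It is continuous in $a_i$ and tends to infinity with $a_i$, so it equals $1$ for some $a_i$. This choice does not affect $\Psi$ on $[0,s_{i-1}]$. If $i<k$, then
$$\Psi(s_i)\le\Psi(s_i-\zeta)+\tfrac14-1\le\tfrac14,$$
which completes the induction.

Define the distribution of $X$ by $S^{-1}(s)=\int_s^1q(t)\,dt$ for $0<s\le1$. Then $S$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. Moreover,
$$E[X]=\int_0^1sq(s)\,ds<\infty,\qquad \rho_g(X)=\int_0^1g(s)q(s)\,ds<\infty .$$
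So $X$ satisfies our assumptions.

*Step 3: the class $\mathcal I$.* Take Wang's principle $\Pi=\rho_{h_0}$ and any $K>L(X)$. This principle has the stated properties. Every treaty is feasible, and $R-L=\Lambda_{h_0}$.

As in the known solution for distortion premiums, $\Lambda_{h_0}$ has a maximizer, and every maximizer has $f'=1$ almost everywhere on each $S^{-1}(I_i)$ and $f'=0$ almost everywhere on each $S^{-1}(H_i)$. These intervals alternate, so no maximizer belongs to $\mathcal I_{k-1}$.

*Step 4: the class $\mathcal F$, choice of treaty and premium.* By (A.3), there are distinct points $\tau_1,\dots,\tau_k\in(0,1]$ with $\Psi(\tau_i)=1=\max\Psi$. Put
$$d_i=S^{-1}(\tau_i),\qquad f_0(x)=\frac1k\sum_{i=1}^k(x-d_i)_+ .$$
A change of variable gives $\Lambda_h((x-d)_+)=\Psi(S(d))$. By the representation (B.1) below,
$$\Lambda_h(f)\le1=\Lambda_h(f_0)\quad\text{for all }f\in\mathcal F. \tag{A.4}$$

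The function $D_{f_0}$ is concave, nonnegative and not identically zero. Hence $D_{f_0}(s)\ge cs(1-s)$ for some $c>0$. It follows that
$$\nu(ds)=\frac{\lambda(ds)}{D_{f_0}(s)}$$
is a finite measure that gives positive mass to every subinterval of $(0,1)$. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and let $A=\|D_{f_0}\|>0$. Choose $\eta\in(0,A)$ with $\eta\|1\|\le1$, and set
$$\Pi(Y)=E[Y]+\eta\|D_Y\|,\qquad K=\eta A .$$

We check the properties of $\Pi$. For each $s$, the map $Y\mapsto D_Y(s)$ is nonnegative, law-invariant and unchanged by adding constants. It is also sublinear, because CVaR is. So $\Pi$ is law-invariant, sublinear and translation equivariant, and it satisfies (P1) and (P2).

If $Z\ge0$, then $0\le D_{-Z}\le E[Z]$, and so $\Pi(-Z)\le0$. Together with subadditivity, this shows that $\Pi$ is monotone. Thus $\Pi$ is coherent. Its loading is continuous on $\mathcal F$ by Lemma B.1 and dominated convergence.

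*Step 5: the class $\mathcal F$, uniqueness.* A treaty $f$ is feasible exactly when $\|D_f\|\le A$. For such $f$, (A.2), (A.4) and the Cauchy–Schwarz inequality give
$$R(f)-L(f)=\Lambda_h(f)+\int D_fD_{f_0}\,d\nu-\eta\|D_f\|\le1+(A-\eta)\|D_f\|\le1+(A-\eta)A .$$
Equality holds throughout for $f_0$, so $f_0$ is optimal.

For any optimal $f$, equality forces $\|D_f\|=A$ and $\int D_fD_{f_0}\,d\nu=A^2$. Then $\|D_f-D_{f_0}\|=0$, and $D_f=D_{f_0}$ by continuity. Differentiating in $s$ shows that $f(S^{-1}(s))-f_0(S^{-1}(s))$ is constant. Both treaties vanish at $0$, so $f=f_0$. This treaty has exactly $k$ deductibles and is not in $\mathcal F_{k-1}$. ∎

Corollary 1 follows from Theorem 1(a) and from Theorem 2 with $k=2$.

#### Proof of Theorem 3

The functions $r$ and $\ell$ are continuous on $[0,\infty]$ and vanish at $\infty$, so $d_u$ exists. By (3) and Lemma 2, $\ell$ is nonincreasing. By Theorem 1(a), problem (2) has a solution $\hat f=c(x-d)_+$ with $0\le c\le1$. For this treaty,
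$$R(\hat f)=cr(d),\qquad L(\hat f)=c\ell(d)\le K .$$
Put $W=r(d_u)-\ell(d_u)\ge0$.

*Cases (i) and (ii).* The treaty $(x-d_u)_+$ is feasible and has value $W$. The value of $\hat f$ is $c(r(d)-\ell(d))\le W$. So $(x-d_u)_+$ is optimal.

In the remaining cases $d_u$ is finite. Since $\infty$ is not a maximizer of $r-\ell$, we have $W>0$.

*Case (iii).* Let $\gamma=r(d_o)/\ell(d_o)$, which exceeds $1$ because $W>0$. The value of $\hat f$ is at most $(\gamma-1)c\ell(d)\le(\gamma-1)K$. The treaty in Table 1 is feasible and attains this bound.

*Case (iv).* We first show that $L(\hat f)=K$. Otherwise, by convexity of $L$, the treaty $(1-t)\hat f+t(x-d_u)_+$ is feasible for small $t>0$. Its value is at least $(1-t)c(r(d)-\ell(d))+tW$. Optimality of $\hat f$ then gives $c(r(d)-\ell(d))\ge W>0$. Hence $c=1$ and $d$ maximizes $r-\ell$. But then $d\le d_u$, so $\ell(d)\ge\ell(d_u)>K$, contradicting feasibility.

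Thus $c\ell(d)=K$, and in particular $c>0$ and $d<\infty$. Suppose that $c<1$. Then $\ell(d)>K$. Since we are not in case (iii), there is a finite $d'$ with $r(d')/\ell(d')>r(d)/\ell(d)$. For small $\varepsilon>0$, the treaty
$$\Big(c-\frac{\varepsilon}{\ell(d)}\Big)(x-d)_++\frac{\varepsilon}{\ell(d')}(x-d')_+$$
belongs to $\mathcal F$. Its loading is at most $K$, by convexity of $L$ and $L(0)=0$, and its relief is strictly greater than $R(\hat f)$. This contradicts optimality.

Therefore $c=1$ and $\ell(d)=K$. Comparing $\hat f$ with the other stop-loss treaties of loading $K$ shows that $d$ maximizes $r$ on $\{\ell=K\}$. ∎

#### Proof of Proposition 1

(a) Let a continuous concave $h$ with $h(0)=0$ cross $g$ at $t_1<s_1<\dots<t_j<s_j$. Put $s_0=0$ and $\sigma=g-h$. Suppose that $[s_{i-1},s_i)$ contains none of the $k$ division points. Then $\sigma$ is convex on that interval; for $i=1$ we use $g(0+)=0$.

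We have $\sigma(s_{i-1})\le0$. Since $g$ is nondecreasing, we also have $\sigma(s_i-)\le\sigma(s_i)<0$. Convexity gives $\sigma(t_i)\le0$, a contradiction. So each of these $j$ disjoint intervals contains a division point, and $j\le k$. The inequality $N(g)\le M(g)$ holds by definition.

(b) A concave $h$ with $h(0)=0$ and $h(1)\ge1$ satisfies $h(u)\ge u$, which proves necessity. For sufficiency, take $h(u)=(1+\varepsilon)u$ with $\varepsilon>0$ small, $t_1=t$, and $s_1$ close to $1$.

(c) The upper bound follows from (a). For the lower bound, take points $t_1<\dots<t_k$ of $(0,1)$ in the support, and any $s_i$ with $t_1<s_1<\dots<t_k<s_k<1$. The linear interpolant of $g$ at these points and at $0$ and $1$ is concave. Its slope drops strictly at each $t_i$, because $g$ is not affine near $t_i$.

Lower the values at the $t_i$ by $\varepsilon$ and raise those at the $s_i$ by $\varepsilon$. The slope drops at the $s_i$ increase, and those at the $t_i$ remain positive for small $\varepsilon$. The result is concave, equals $1$ at $1$, and crosses $g$ $k$ times.

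(d) By (a) and (b), $1\le N(g)\le2$. Suppose $w\le\alpha_1$, and let $h$ be concave with $h(0)=0$ and $h(1)\ge1$. Since $h(u)\ge u$, the inequality $g(t_1)>h(t_1)$ forces $t_1>\alpha_2$. Then $h(s_1)>g(s_1)=1$, so $h\ge1$ on $[s_1,1]$ and there is no second crossing.

If $w>\alpha_1$, interpolate linearly through $(0,0)$, $(\alpha_1,w-\varepsilon)$ and $(1,1+\varepsilon)$. For small $\varepsilon>0$ this function is concave. It crosses $g$ twice, with $t_1$ just above $\alpha_1$, $s_1=\alpha_2$, $t_2$ just above $\alpha_2$, and $s_2$ close to $1$. ∎

## Appendix B

### Some lemmas

**Lemma B.1.** *The sets $\mathcal C$, $\mathcal C_k$ and $\mathcal C_k^+$ are compact and metrizable under pointwise convergence. For every integrable $\varphi$ on $(0,\infty)$, the map $f\mapsto\int_0^\infty f'\varphi\,dx$ is continuous on $\mathcal I$.*

*Proof.* On $\mathcal I$, pointwise convergence coincides with locally uniform convergence. The Arzelà–Ascoli theorem shows that $\mathcal I$ is compact, and $\mathcal F$ is a closed subset. The sets $\mathcal C_k$ and $\mathcal C_k^+$ are continuous images of compact parameter sets.

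The last assertion is immediate when $\varphi$ is the indicator of a bounded interval. It extends to all integrable $\varphi$ because step functions are dense in $L^1$ and $0\le f'\le1$. ∎

The next lemma shows that, for a strictly concave function, weak inequalities already count as crossings.

**Lemma B.2.** *Let $h$ be strictly concave on $[0,1]$ with $h(0)=0$, and let $\sigma=g-h$.*

*(a) If $0<t_1<s_1<\dots<t_k<s_k<1$ and $\sigma(t_i)\ge0\ge\sigma(s_i)$ for all $i$, then $k\le M(g)$.*

*(b) If $h(1)\ge1$, $0<t_1<s_1<\dots<s_{k-1}<t_k<1$, and $\sigma(t_i)\ge0\ge\sigma(s_j)$ for $i\le k$ and $j<k$, then $k\le N(g)$.*

*Proof.* Interpolate $h$ linearly at $0$, $1$ and the given points. The successive slopes are strictly decreasing. The interpolant therefore stays concave if we lower it slightly at each $t_i$ and raise it slightly at each $s_i$. All the inequalities become strict, which proves (a).

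For (b), also add $\varepsilon u$ to the perturbed interpolant, with $\varepsilon>0$ so small that the strict inequalities persist. The new function exceeds $1$ near $u=1$, which supplies a point $s_k$. ∎

**Lemma B.3.** *Let $h$ be continuous and strictly concave on $[0,1]$, with $|h(u)|\le Cu$ for some constant $C$. Let $f$ maximize $\Lambda_h$ over $\mathcal C$.*

*(a) If $h(1)\ge1$ and $N=N(g)<\infty$, then $f\in\mathcal C_N$.*

*(b) If $M=M(g)<\infty$, then $f\in\mathcal C_M^+$.*

*Proof.* Put $\sigma=g-h$ and $\xi(x)=\sigma(S(x))$. The function $\xi$ is integrable on $(0,\infty)$. Recall that $S$ is strictly decreasing and maps $(0,\infty)$ into $(0,1)$.

*The class $\mathcal F$.* The right derivative of any $f\in\mathcal F$ is nondecreasing with values in $[0,1]$. It is therefore the distribution function of a probability measure $\mu$ on $[0,\infty]$, and every such measure arises in this way. By Fubini's theorem,
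$$f(x)=\int(x-d)_+\,d\mu(d),\qquad \Lambda_h(f)=\int\Phi\,d\mu,\qquad \Phi(d)=\int_d^\infty\xi(x)\,dx. \tag{B.1}$$
The function $\Phi$ is continuous on $[0,\infty]$. So $f$ maximizes $\Lambda_h$ exactly when $\mu$ is carried by the set of maximizers of $\Phi$.

Let $d_1>\dots>d_k$ be finite maximizers of $\Phi$. For $x>d_i$ we have $\int_{d_i}^x\xi\ge0$. Hence $\xi\ge0$ at points arbitrarily close to $d_i$ on the right. If $d_i>0$, then $\int_x^{d_i}\xi\le0$ for $0\le x<d_i$. Hence $\xi\le0$ at positive points arbitrarily close to $d_i$ on the left.

Applying $S$ to such points gives $t_1<s_1<\dots<t_k$ as in Lemma B.2(b). If $d_k>0$, it also gives $s_k$ as in Lemma B.2(a). Thus $\Phi$ has at most $N$ finite maximizers in case (a), and at most $M$ maximizers in $(0,\infty)$ in case (b). The claims follow from (B.1).

*The class $\mathcal I$.* A maximizer satisfies $f'=1$ almost everywhere on $\{\xi>0\}$ and $f'=0$ almost everywhere on $\{\xi<0\}$. Any $2k$ zeros of $\sigma$ in $(0,1)$ satisfy the inequalities of Lemma B.2. So, in either case, $\xi$ has only finitely many zeros. Therefore $f'$ is almost everywhere the indicator of
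$$U=\{x>0:\xi(x)\ge0\}.$$

Choose one point in each of $k$ distinct connected components of $U$. Between any two of these points there is a point where $\xi<0$. In case (a), Lemma B.2(b) gives $k\le N$, and hence $f\in\mathcal I_N$.

If all $k$ components have a positive infimum, there is also a point with $\xi<0$ to the left of all the chosen points. In case (b), Lemma B.2(a) then gives $k\le M$. At most one component has infimum $0$, and hence $f\in\mathcal I_M^+$. ∎
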